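# A Short Proof of Prior-Free Implementation Under Limited Liability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chassang and Kapon (2022) show that, with bounded outputs and exogenous private values, a prior-free mechanism can approximate the pivot mechanism over a long horizon even though agents pay only out of current output. We give a short proof. When the principal observes realized output, it is enough to charge pivot prices and carry arrears forward. An agent's total payoff is then a running maximum, and one martingale estimate shows that truthful reporting is an $O(N^{-1/2})$-Nash equilibrium over $N$ periods, with exact efficiency. The same argument gives dynamic consistency and covers discounting. We also prove their theorem for their own mechanism, which uses counterfactual outputs, from a single quadratic potential. When output is hidden, a credit limit gives approximate Nash equilibrium and approximate efficiency at rate $N^{-1/3}$.

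KEYWORDS: dynamic allocation, limited liability, pivot mechanism, debt, high-water mark.

# 1 Introduction

A principal must decide, period after period, how a productive resource is used. Agents privately know what they expect to produce under each decision. The pivot mechanism (Vickrey, 1961, Clarke, 1971, Groves, 1973) would elicit this information without a prior, but an agent whose project has just failed cannot pay the pivot price. Chassang and Kapon (2022, henceforth CK) show that a long horizon nearly removes this obstacle. With bounded outputs and exogenous private values, they construct a prior-free limited liability mechanism under which truthful reporting is an $\epsilon$-Nash equilibrium and allocation is approximately efficient. Their construction tracks a vector of regrets, ignores agents at random, and is analyzed through approachability.

We show that the implementation result needs none of these devices, provided the principal observes realized output, which CK's main theorem also assumes. Run the pivot mechanism and record what an agent cannot pay as debt. The agent's total payoff then *equals* the running maximum of the total she would have earned with deep pockets. Up to noise, that total is bounded by her truthful pivot total, which never decreases. The maximum is therefore worth no more than the maximum of the noise. This is the whole proof (Proposition 1). It gives exact efficiency and an incentive bound that does not depend on the number of agents.

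CK state their main theorem, their Proposition 2, for one particular mechanism, so we also prove it in that form (Proposition 2 below). Their proof bounds positive regrets by approachability, bounds negative regrets by a second recursion, and then derives upper and lower payoff estimates. Ours uses one potential and one payoff identity. The two sign inequalities behind the potential are theirs, and the simplification lies in using both at once.

The debt argument also reaches the conclusions of CK's extensions, with different mechanisms. With observed output, the same mechanism is dynamically consistent, with or without discounting. With hidden output, adding a credit limit gives an approximately efficient $\epsilon$-Nash equilibrium. None of these results requires anyone to observe counterfactual outputs.

The ingredients have precedents. CK themselves suggest carrying debt forward in their Section 3, but do not analyze that mechanism on its own because it does not extend well to hidden output. Paying an agent a running maximum is the high-water mark contract of fund management (Goetzmann et al., 2003), which Chassang (2013) compares with his calibrated contracts. The debt recursion is that of Lindley (1952). The quadratic potential goes back to Blackwell (1956), and CK's selection rule is a form of regret matching (Hart and Mas-Colell, 2000).

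In a related literature, Gorokh et al. (2021) run monetary mechanisms on budgets of artificial currency that honest agents rarely exhaust, and Lin et al. (2026) temporarily set to zero the reports of agents who exceed a virtual debt limit. Our credit limit is a prior-free use of the same idea. Braverman et al. (2021) study prior-free mechanisms under limited liability with a different objective, revenue.

Section 2 sets out the model and Section 3 proves two elementary lemmas. Section 4 proves the main result. Sections 5, 6 and 7 treat hidden output, dynamic consistency and discounting, and Section 8 discusses limits. Numbered references to CK follow their version of July 19, 2021.

# 2 Framework

**Decisions, transfers, and payoffs.** The model is CK's, in units where the upper bound on output is 1. There is a set $I$ of $n$ agents. In period $t\in\{1,\dots,N\}$ the principal chooses $a_t\in A$. Agent $i$ then produces $y_{i,t}(a_t)\in[0,1]$ and pays $\tau_{i,t}\in[0,y_{i,t}(a_t)]$. Her payoff is

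$$\gamma_i=\frac1N\,\mathbb E\sum_{t=1}^N\big(y_{i,t}(a_t)-\tau_{i,t}\big).$$

**Information.** At the start of period $t$, agent $i$ learns her values $v_{i,t}\in[0,1]^A$ and sends a message $m_{i,t}\in[0,1]^A$. At the end of the period she observes at least her own realized output. Let $\mathcal G_t$ be the pooled information of all parties just after the messages of period $t$. Any lottery the principal then uses is independent of current outputs given $\mathcal G_t$. We maintain CK's assumption on values throughout.

**Assumption 1 (exogenous private values)** *Under any strategies, $\mathbb E[y_{i,t}(a)\mid\mathcal G_t]=v_{i,t}(a)$ for every decision $a$ determined by $\mathcal G_t$. Given any history, the law of current and future values does not depend on subsequent play.*

Values may be arbitrarily correlated across agents and over time. For a group $G\subset I$ and a profile $m$, write

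$$W(m|G)=\max_{a\in A}\sum_{j\in G}m_j(a),$$

and let $a^*(m|G)$ be a fixed measurable maximizer. Like CK, we take its existence as given.

**Solution concepts.** A strategy profile is an *$\epsilon$-Nash equilibrium* if no agent can raise $\gamma_i$ by more than $\epsilon$ by deviating alone. Its *efficiency loss* is

$$L=\frac1N\,\mathbb E\sum_{t=1}^N\Big(W(v_t|I)-\sum_{j\in I}y_{j,t}(a_t)\Big)\ \ge 0.$$

None of the mechanisms below depends on the law of values or on $N$.

# 3 Benchmark Results

**The pivot mechanism.** Given reports $m$, define agent $i$'s pivot price and pivot payoff by

$$p_i(m)=W(m|I\setminus i)-\sum_{j\ne i}m_j\big(a^*(m|I)\big),\qquad u_i(m)=W(m|I)-W(m|I\setminus i).$$

**Lemma 1** *We have $0\le u_i(m)\le1$ and $0\le p_i(m)\le m_i(a^*(m|I))$. For any $v_i\in[0,1]^A$,*

$$v_i\big(a^*(m|I)\big)-p_i(m)\le u_i(v_i,m_{-i}),\quad\text{with equality if } m_i=v_i .$$

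**Proof:** The left side is the total value of $a^*(m|I)$ under the profile $(v_i,m_{-i})$, less $W(m|I\setminus i)$. This gives the inequality and the equality case. The bounds on $u_i$ follow from $0\le m_i\le1$. Finally, $p_i\ge0$ by definition, and $p_i(m)=m_i(a^*(m|I))-u_i(m)$. ■

For a fixed agent $i$, let $U_t=\sum_{s\le t}u_i(v_s)$ be her truthful pivot total. It is nondecreasing, and its law does not depend on strategies.

**Noise.** Write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

**Lemma 2** *Let $Z_t$ be $\mathcal G_{t+1}$-measurable, with $\mathbb E[Z_t|\mathcal G_t]\le0$ and $\mathbb E[Z_t^2|\mathcal G_t]\le\sigma^2$.*

*(i) If $Q_0=0$ and $Q_t=(Q_{t-1}+Z_t)^+$, then $\mathbb E\,Q_t^2\le\sigma^2t$.*

*(ii) If $M_t=-\sum_{s\le t}Z_s$ is a martingale, then $\mathbb E\max_{0\le s\le t}M_s\le\sigma\sqrt t$.*

**Proof:** For (i), take expectations in $Q_t^2\le Q_{t-1}^2+2Q_{t-1}Z_t+Z_t^2$. For (ii), note that $Q_t=\max_{0\le s\le t}M_s-M_t$ and $\mathbb E M_t=0$. ■

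# 4 Limited Liability Mechanisms

The two subsections are independent of each other.

## 4.1 Carrying debt forward

The *debt mechanism* chooses $a_t=a^*(m_t|I)$ and bills agent $i$ the price $p_{i,t}=p_i(m_t)$. Starting from $D_{i,0}=0$, she pays as much of her debt as she can:

$$\tau_{i,t}=\min\{y_{i,t}(a_t),\,D_{i,t-1}+p_{i,t}\},\qquad D_{i,t}=D_{i,t-1}+p_{i,t}-\tau_{i,t}.\tag{1}$$

Prices and debts are nonnegative, so limited liability holds. Debt outstanding at the end is never collected.

**Proposition 1** *Suppose the principal observes realized outputs. Under the debt mechanism, truthful reporting is a $\frac1{2\sqrt N}$-Nash equilibrium with no efficiency loss. Each agent's truthful payoff is within $\frac1{2\sqrt N}$ of her pivot payoff $\mathbb E\,U_N/N$.*

**Proof:** Efficiency is immediate. Fix $i$, let the others be truthful, and define

$$C_t=\sum_{s\le t}\big(y_{i,s}(a_s)-\tau_{i,s}\big),\quad S_t=\sum_{s\le t}\big(y_{i,s}(a_s)-p_{i,s}\big),\quad M_t=\sum_{s\le t}\big(y_{i,s}(a_s)-v_{i,s}(a_s)\big).$$

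By (1), $D_{i,t-1}=C_{t-1}-S_{t-1}$, so in period $t$ she keeps $(y_{i,t}(a_t)-p_{i,t}-D_{i,t-1})^+=(S_t-C_{t-1})^+$. Hence

$$C_N=\max_{0\le t\le N}S_t.\tag{2}$$

By Lemma 1, $S_t\le U_t+M_t$, with equality if $i$ is truthful. The process $M$ is a martingale, and its increments have conditional variance at most $1/4$ because output lies in $[0,1]$. Since $U$ is nondecreasing, Lemma 2(ii) shows that every strategy yields

$$\mathbb E\,C_N\le\mathbb E\,U_N+\mathbb E\max_{0\le t\le N}M_t\le\mathbb E\,U_N+\tfrac12\sqrt N .$$

Truthful reporting yields $\mathbb E\,C_N\ge\mathbb E\,S_N=\mathbb E\,U_N$. ■

An agent can run up a large debt by lying, but she keeps nothing until it is repaid. By (2), limited liability amounts to letting her pick in hindsight the date at which her account closes. This is nearly worthless, since the truthful pivot payoff is nonnegative in every period.

## 4.2 The mechanism of Chassang and Kapon

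Now let the principal observe $y_{j,t}(a)$ for all $j$ and $a$. Write $Y_t=\sum_jy_{j,t}$ and $Y_{-j,t}=Y_t-y_{j,t}$. The candidate decisions are indexed by $k\in\{0\}\cup I$:

$$a_t^0=a^*(m_t|I),\qquad a_t^j=a^*(m_t|I\setminus j).$$

Decision $a_t^k$ is drawn with probability $\mu_t^k$, and we abbreviate $f(\mu_t)=\sum_k\mu_t^kf(a_t^k)$. The regrets are $R_{k,t}=\sum_{s\le t}r_{k,s}$, where

$$r_{0,t}=Y_t(a_t^0)-Y_t(\mu_t),\qquad r_{j,t}=Y_{-j,t}(a_t^j)-Y_{-j,t}(\mu_t)-\tau_{j,t}(\mu_t).$$

The mechanism defined by CK's equations (8) and (9) is

$$\mu_t^k=\frac{R_{k,t-1}^+}{\sum_lR_{l,t-1}^+},\qquad\tau_{j,t}(a)=y_{j,t}(a)\,\mathbf 1\{R_{j,t-1}>0\},\tag{3}$$

with $\mu_t^0=1$ if no regret is positive. Put $K=n\sqrt{n+1}$.

**Proposition 2 (CK's main theorem, with constants)** *Under mechanism (3), truthful reporting is a $3K/\sqrt N$-Nash equilibrium with efficiency loss at most $K/\sqrt N$.*

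**Proof:** Fix $i$, give her any strategy, and let the others be truthful. Consider the potential

$$\Phi_t=R_{i,t}^2+\sum_{k\ne i}\big(R_{k,t}^+\big)^2 .$$

There are $n+1$ coordinates, $|r_{k,t}|\le n$, and $((x+h)^+)^2\le(x^++h)^2$. Therefore

$$\Phi_t-\Phi_{t-1}\le2\sum_kR_{k,t-1}^+\,r_{k,t}-2R_{i,t-1}^-\,r_{i,t}+K^2 .$$

If $R_{k,t-1}>0$, then $r_{k,t}\le Y_t(a_t^k)-Y_t(\mu_t)$, because for $k\in I$ agent $k$ hands over all her output. These upper bounds average to zero under $\mu_t\propto R_{t-1}^+$, so the sum over $k$ is at most zero.

If $R_{i,t-1}<0$, then $i$ pays nothing and $a_t^i$ maximizes the others' true total value, so $\mathbb E[r_{i,t}|\mathcal G_t]\ge0$.

It follows that $\mathbb E\,\Phi_N\le K^2N$. Thus $\mathbb E|R_{i,N}|$ and $\mathbb E\,R_{0,N}^+$ are both at most $K\sqrt N$.

By definition of $r_{i,t}$, we have $y_{i,t}(\mu_t)-\tau_{i,t}(\mu_t)=Y_t(\mu_t)-Y_{-i,t}(a_t^i)+r_{i,t}$. The term $Y_{-i,t}(a_t^i)$ has conditional mean $W(v_t|I\setminus i)$. Summing and taking expectations gives

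$$\gamma_i=\frac{\mathbb E\,U_N}N-L+\frac{\mathbb E\,R_{i,N}}N .$$

The first term does not depend on $i$'s strategy, and the last is at most $K/\sqrt N$ in absolute value. The loss $L$ is always nonnegative, and under truthful reporting $L=\mathbb E\,R_{0,N}/N\le K/\sqrt N$. So no deviation gains more than $3K/\sqrt N$. ■

In particular, for any $\epsilon>0$, truthful reporting is an $\epsilon$-Nash equilibrium once $N\ge9K^2/\epsilon^2$, and the efficiency loss vanishes as $N$ grows. This is CK's statement.

# 5 Strategic Feedback

Suppose now that the principal observes no output. Each agent sees her realized output and chooses her own payment $\tau_{i,t}\in[0,y_{i,t}(a_t)]$. Debt alone no longer works, since an agent could simply never pay.

The *credit limit mechanism* suspends agent $i$ in period $t$ if $D_{i,t-1}>t^{2/3}$, meaning that her message is replaced by the zero function. The decision and the pivot prices are computed from the modified messages. Debt starts at zero and follows $D_{i,t}=D_{i,t-1}+p_{i,t}-\tau_{i,t}$. Call an agent *honest* if she reports truthfully and pays according to (1).

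**Proposition 3** *Under the credit limit mechanism, honesty is a $(3n+1)N^{-1/3}$-Nash equilibrium with efficiency loss at most $\frac32nN^{-1/3}$.*

**Proof:** By Lemma 1, prices lie in $[0,1]$ and a suspended agent's price is zero. By induction, $D_{j,t}\le t^{2/3}+1$ under any strategy.

An honest agent's debt satisfies $D_{j,t}=(D_{j,t-1}+Z_t)^+$ with $Z_t=p_{j,t}-y_{j,t}(a_t)\in[-1,1]$. Whatever the others do, $\mathbb E[Z_t|\mathcal G_t]\le0$, by Lemma 1 if she is not suspended and because $p_{j,t}=0$ if she is. By Lemma 2(i) and Markov's inequality, she is suspended in period $t$ with probability at most $t^{-1/3}$. Her expected number of suspensions is thus at most $b=\frac32N^{2/3}$.

Each suspension lowers that period's total value by at most 1, which gives the efficiency bound.

Now fix $i$ and let the others be honest. Her total payoff is $\sum_t(y_{i,t}(a_t)-p_{i,t})+D_{i,N}$. Under any strategy, the $t$-th summand has conditional mean at most $u_i(v_t)$ if no other agent is suspended, and at most 1 otherwise. Hence

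$$N\gamma_i\le\mathbb E\,U_N+(n-1)b+N^{2/3}+1 .$$

If she is honest, the conditional mean equals $u_i(v_t)$ when nobody is suspended and is nonnegative otherwise. Also $D_{i,N}\ge0$, so $N\gamma_i\ge\mathbb E\,U_N-nb$. The two bounds differ by at most $(3n+1)N^{2/3}$. ■

CK handle hidden output either with reports of counterfactual outputs (their Proposition 3) or with values bounded away from zero (their Proposition A.1). Proposition 3 above needs neither.

# 6 Dynamic Consistency

We return to observed output and the debt mechanism. A profile is a *perfect $\epsilon$-equilibrium* (Radner, 1980) if, at every history at which messages are due, no deviation raises an agent's expected continuation total by more than $\epsilon N$. In CK's terminology, it is *$\epsilon$-renegotiation proof* if no other profile raises expected continuation output by more than $\epsilon N$ at any such history.

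**Proposition 4** *Suppose the principal observes realized outputs. Under the debt mechanism, at any history and for any $k$, no unilateral deviation from truthful reporting raises an agent's expected total over the next $k$ periods by more than $\sqrt k$. Hence truthful reporting is a perfect $N^{-1/2}$-equilibrium. It is also $0$-renegotiation proof.*

**Proof:** Condition on everything observed so far by anyone. A bound conditional on this information holds under any beliefs. Let $d\ge0$ be agent $i$'s current debt, and restart the sums $C,S,M,U$ from zero. After $k$ periods her debt is $d+C_k-S_k$, so the argument for (2) gives

$$C_k=\Big(\max_{0\le s\le k}S_s-d\Big)^+ .$$

Every strategy therefore gives $C_k\le(U_k-d)^++\max_{0\le s\le k}M_s$, while truthful reporting gives $C_k\ge(U_k-d)^+-|M_k|$. The mean of $(U_k-d)^+$ does not depend on strategies, and each noise term has mean at most $\frac12\sqrt k$. This proves the first claim.

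Under truthful reporting, the decision maximizes expected output in every remaining period regardless of debts. This gives renegotiation-proofness. ■

# 7 Discounting

Let the horizon be infinite, with discount factor $\delta\in(0,1)$. From any history, a stream $c_1,c_2,\dots$ of future payoffs is now worth $(1-\delta)\sum_{k\ge1}\delta^{k-1}c_k$. A profile is a *contemporaneous perfect $\epsilon$-equilibrium* (Mailath et al., 2005) if no deviation at any history raises the expectation of this quantity by more than $\epsilon$.

**Proposition 5** *Suppose the principal observes realized outputs. Under the debt mechanism, truthful reporting is a contemporaneous perfect $\sqrt{1-\delta}$-equilibrium, and it maximizes expected discounted output after every history.*

**Proof:** With $C_k=c_1+\dots+c_k$, the continuation payoff equals $(1-\delta)\sum_kw_kC_k$, where the weights $w_k=(1-\delta)\delta^{k-1}$ form a probability distribution with mean $1/(1-\delta)$. By Proposition 4 and Jensen's inequality, a deviation gains at most

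$$(1-\delta)\sum_kw_k\sqrt k\le\sqrt{1-\delta}.$$

Efficiency holds period by period, as before. ■

# 8 Discussion

**Summary.** When realized output is observed, approximating the pivot mechanism under limited liability comes down to identity (2) and the nonnegativity of pivot payoffs. A single deterministic mechanism then serves for every horizon and every discount factor. We need to exclude agents only when they can hide output.

**Scope.** Proposition 2 proves CK's main theorem for their own mechanism. Our other propositions concern different mechanisms, and do not reprove CK's extensions for the mechanisms they define there. With hidden output our rate is $N^{-1/3}$ rather than $N^{-1/2}$, and we do not establish dynamic consistency in that case. Like CK, we show that truthful reporting is one approximate equilibrium and do not rule out others.
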